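# How Often Must a Level Buffer Be Re-Scored? Episode Lower Bounds for Entropy-Regularised Environment Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Monette et al. (2025) showed that entropy-regularised unsupervised environment design (UED) over $N$ levels reaches an $\epsilon$-stationary policy. Their algorithm scores every level at every iteration. We ask how much of this scoring is necessary.

For temperatures $\sqrt\epsilon\le\alpha\le c/\log N$, we construct a smooth $\zeta$-greedy policy class, with logarithmic horizon and dimension, on which every learner needs $\tilde\Omega(N/(\alpha^2\epsilon))$ episodes. The learner may know the policy class and the optimal returns, and may act off-policy.

For a general horizon $T$, the factor $1/\epsilon$ becomes $\min\{e^{C_\zeta T-O(\sqrt T)},1/\epsilon\}$, where $C_\zeta$ is the Shannon capacity of $\zeta$-greedy action selection. This second bound uses polynomial dimension, and requires the output to be at most a fixed constant worse than the initial policy.

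For large buffers and a small or zero floor on level probabilities, an algorithm that caches rollouts matches the first bound up to logarithms. It matches the second up to a further factor $e^{O(\sqrt{T\log(1/\alpha)})}$.

## 1 Introduction

A UED method spends episodes on two tasks: improving the policy, and finding the levels on which the policy is weak. Methods differ widely in how much they spend on the second task. Prioritised Level Replay updates a score when it replays the level (Jiang et al., 2021). Sampling For Learnability scores a large pool periodically (Rutherford et al., 2024). The NCC algorithm of Monette et al. (2025), which has a convergence guarantee, scores its whole buffer before every update.

With $N$ levels and temperature $\alpha$, the parameters in that guarantee amount to at least order $N^2\alpha^{-3}\epsilon^{-4}$ episodes. A single *pass*, which estimates every score to accuracy $\alpha$, costs only $\tilde O(N/\alpha^2)$. Since old episodes can be reweighted to new policies, one might hope that a few passes would suffice.

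We show that they do not, and identify what governs their number. At low temperature and for large buffers, the worst-case cost in passes is roughly
$$\min\{e^{C_\zeta T},\ 1/\epsilon\}.$$
The second term is the distance the parameters may have to travel. The first is the number of messages a $\zeta$-greedy policy can reliably send to its environment in one episode. Each message can expose a weakness on a different level. Section 5 gives the precise statements, including the extra output condition needed for the capacity term.

## 2 Background

### 2.1 The Regularised Objective

A buffer consists of $N$ levels. Each is a partially observable MDP with action set $\mathcal A$ and episodes of at most $T$ steps (Dennis et al., 2020). A policy $\pi_x(a\mid o)$ has parameters $x\in\mathbb R^d$ and expected return $J_i(x)$ on level $i$.

We use the zero-sum scores $s_i=c_i-J_i$, where $c_i\in[0,1]$ is known. These include negative return, and regret with a regret oracle. The objective of Monette et al. (2025) is
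$$\Phi(x)=\max_{y\in\mathcal Y}\Big\{\sum_i y_is_i(x)+\alpha\mathcal H(y)\Big\},\qquad \mathcal Y=\Big\{y:\ \sum_iy_i=1,\ y_i\ge\xi\Big\},$$
where $\mathcal H$ is entropy.

A point is **$\epsilon$-stationary** if $\|\nabla\Phi(x)\|\le\epsilon$. It is **$\delta$-safe** if $\Phi(x)\le\Phi(0)+\delta$, where $0$ is the initial parameter. Safety rules out obtaining a small gradient by moving to a much worse, saturated policy.

### 2.2 Learning from Episodes

A *learner* knows the policy class, the constants $c_i$ and all problem parameters. In each episode it chooses a level, takes arbitrary actions, and sees the observations and rewards. It may be randomised and computationally unbounded. After a fixed budget of episodes it returns a parameter $x$.

### 2.3 The Action Channel

A policy is $\zeta$-greedy if every action has probability at least $\zeta$. The *action channel* takes an intended action and outputs each other action with probability $\zeta$. Its capacity is
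$$C_\zeta=\log|\mathcal A|-\mathcal H\big(1-(|\mathcal A|-1)\zeta,\zeta,\dots,\zeta\big).$$
We use two classical facts.

- **Channel codes** (Feinstein, 1954; see Polyanskiy et al., 2010). For every length $n$ there is a code with at least $\max\{1,e^{C_\zeta n-O(\sqrt n)}\}$ words, each decoded correctly with probability at least $1/2$.
- **Linear codes** (Varshamov, 1957). For all large $m$ there is a subspace of $\mathbb F_2^m$ with at least $2^{m/10}$ words and Hamming distance at least $m/4$.

## 3 Related Work

Lower bounds for nonconvex-strongly-concave problems were proved by Li et al. (2021) and Zhang et al. (2021). Wu et al. (2026) give sharp stochastic rates. These results count joint gradient queries. In UED one such query involves all $N$ scores, so they do not determine the cost of scoring.

The closest work is Carmon et al. (2021), who show that minimising the maximum of $N$ convex losses takes $\tilde\Theta(\epsilon^{-2/3})$ passes with an exact local oracle when $N$ is large. We borrow two of their ideas: assigning the links of a chain to random components, and estimating the softmax gradient up to a positive factor. Carmon and Hausler (2022) and Soma et al. (2022) treat convex group-robust optimisation.

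Oracle bounds do not automatically apply to a learner that knows the policy and observes trajectories. Paczolay et al. (2026) make this distinction for their policy-gradient lower bounds. It matters here, because at constant horizon our algorithm needs only about one pass. We know of no earlier lower bound for this objective in the episodic model in which the buffer size multiplies $1/\epsilon$.

Our hidden valley follows Vavasis (1993). Hiding a point among exponentially many noisy codewords is related to Feldman (2016), and our change of measure is that of Auer et al. (2002).

The upper bound combines four known tools:

- reusable random trajectories (Kearns et al., 1999);
- the relation between importance sampling and relative entropy (Chatterjee and Diaconis, 2018);
- the Poisson estimator (Beskos et al., 2006);
- the analysis of normalised gradient steps (Cutkosky and Mehta, 2020).

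Its treatment of data reuse is in the spirit of Dwork et al. (2015).

## 4 Method

### 4.1 A Hard Landscape

We build a valley with $k$ stages. Each stage has a flat room with one hidden exit. A single level, the stage's *owner*, supplies the slope towards that exit.

**Cutoffs.** Fix a smooth $S:\mathbb R\to[0,1]$ with $S=1$ on $(-\infty,0]$, $S'<0$ on $(0,1)$, and $S(r)+S(1-r)=1$. Put $\rho_r(z)=S(\|z\|-r)$. For $r\ge1$, its first two derivatives are bounded independently of $r$ and of the dimension. Fix also a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1/3,2/3]$ and $0$ outside $[1/4,3/4]$.

**Keys.** Let $V$ be a linear code as in Section 2.3, with addition $\oplus$. Identify its words with their $0/1$ vectors scaled by $20/\sqrt m$. These have norm at most $20$ and mutual distance at least $10$. Given *pads* $u_1,\dots,u_k\in V$, define the *keys* by $v_0=0$ and $v_t=v_{t-1}\oplus u_t$.

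**The valley.** Write $x=(x_1,z)$ with $z=(z_0,z_1)\in\mathbb R^m\times\mathbb R^m$. Put $\theta=x_1-41$, and read the index of $z_t$ modulo $2$. Define
$$W_{2t}=\rho_1(z_t-v_t)\,\rho_{22}(z_{t+1}),\qquad W_{2t-1}=\rho_1(z_{t-1}-v_{t-1})\,\rho_1(z_t-v_t),$$
$$P(x)=\sum_{j=0}^{2k}\psi_j(\theta)W_j(z).$$
Here $\psi_j(\theta)=S(3|\theta-j|-1)$, except that $\psi_0=1$ on $\theta\le0$.

Stage $t$ is the interval $\theta\in[2t-2,2t]$. On its half $[j,j+1]$, set
$$(a,b,v,v')=\begin{cases}(z_{t-1},z_t,v_{t-1},v_t)&j=2t-2,\\ (z_t,z_{t-1},v_t,v_{t-1})&j=2t-1.\end{cases}$$
Then $v'=v\oplus u_t$ and
$$P=\rho_1(a-v)\big[\lambda(\theta)\rho_{22}(b)+(1-\lambda(\theta))\rho_1(b-v')\big].\tag{1}$$
Here $\lambda\in[0,1]$. Unless $\theta-j\in(1/3,2/3)$, we have $\lambda\in\{0,1\}$ and $\lambda'=0$.

**The guide.** For $u\in V$, let $\Gamma_{t,u}$ vanish outside stage $t$. On each half of that stage let
$$\Gamma_{t,u}(x)=\frac{\chi(\theta-j)\rho_{23}(b)}{2000}\sum_{q\in V}\rho_2(a-q)\,\|b-(q\oplus u)\|^2 .$$
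The summands have disjoint supports, so $\Gamma_{t,u}$ takes values in $[0,1]$ and its first two derivatives are bounded by absolute constants. Put $\Gamma=\sum_t\Gamma_{t,u_t}$.

**The background.** Let $\kappa>0$ be a small absolute constant. Choose smooth functions $g$ and $D$ as follows.

- $g$ is even and convex, $g(r)=\kappa^2r^2/2$ for $|r|\le40$, and $g'=1$ on $[41,\infty)$.
- $0\le D'\le2$, with $D=0$ on $(-\infty,-42]$ and $D'=2$ on $[-41,\infty)$.

Thus $g'-D'\le-1$ everywhere. Finally, set
$$F(x)=g(x_1)+\tfrac12\kappa^2\|z\|^2-D(x_1)P(x).$$
The *tube* is the set where $\|z_0\|,\|z_1\|\le25$. Both $P$ and $\Gamma$ vanish outside it.

### 4.2 Optimisation with Cached Scores

Our algorithm stores a cache of episodes for each level. An *on-policy* cache is collected with the current policy. A *uniform* cache is collected with uniformly random actions. Write $R(\tau)$ for the return of a trajectory and $p_x(\tau)$ for the product of its action probabilities. The constant $G$ is defined in Section 5.1.

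**Algorithm 1.** Start at $x^0=0$. For $t=0,\dots,n-1$:

1. Collect a cache for every level that has none.
2. Estimate each $s_i(x^t)$ by importance sampling from its cache, obtaining $\hat s_i$.
3. Do the following $M$ times independently, and let $\hat g$ be the average result.
   - Choose the level $i$ that maximises $\hat s_i/\alpha$ plus an independent standard Gumbel variable.
   - Draw $n'\sim\mathrm{Poisson}(\alpha^{-2})$ and collect fresh episodes $\tau_0,\dots,\tau_{n'}$ of $\pi_{x^t}$ on level $i$.
   - Return $-Y R(\tau_0)\nabla\log p_{x^t}(\tau_0)$, where $Y=e^{(c_i-\hat s_i)/\alpha}\prod_{l=1}^{n'}(1-\alpha R(\tau_l))$.
4. Set $x^{t+1}=x^t-\eta\,\hat g/\|\hat g\|$, using a fixed unit vector if $\hat g=0$.
5. Discard the caches of the chosen levels. With on-policy caches, also discard all caches after every $\lfloor1/(G\eta)\rfloor$ iterations.

Return a uniformly random point among $x^0,\dots,x^{n-1}$.

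## 5 Complexity Results

### 5.1 Preliminaries and Assumptions

Fix $|\mathcal A|\ge2$ and $0<\zeta<1/|\mathcal A|$. The positive constants $c,C,\delta_0$, and those in $O(\cdot)$, depend only on these two numbers. Tildes hide logarithms of the problem parameters. We use the assumptions of Monette et al. (2025), with normalised returns.

**Assumption 1.** Episodes have at most $T$ steps, and returns lie in $[0,1]$.

**Assumption 2.** The policy is $\zeta$-greedy. Each map $x\mapsto\pi_x(a\mid o)$ is $L$-Lipschitz and has a $K$-Lipschitz gradient.

The lower bounds concern temperatures at which the adversary can concentrate on one level:
$$N\ge2,\qquad \sqrt\epsilon\le\alpha\le c/\log N,\qquad 0\le\xi\le1/(2N).\tag{2}$$
For the upper bound, define
$$G^2=\max\{1,T|\mathcal A|L^2/\zeta\},\qquad \ell=3G^2/\alpha+T|\mathcal A|K,$$
$$U=\min\Big\{|\mathcal A|^T,\ \exp\Big(C_\zeta T+\log(1/\zeta)\sqrt{T\log(2/\alpha)}\Big)\Big\}.$$

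### 5.2 Lower Bounds

**Proposition 1.** There are absolute constants $\kappa>0$ and $0<c_0\le\kappa^2$ with the following property. For every $x$ in the tube with $\|z_k-v_k\|\ge2$, and every $y\in[1/2,1]$,
$$\|\nabla F(x)+y\kappa\nabla\Gamma(x)\|\ge c_0 .$$

*Proof.* See Appendix A. ∎

In both theorems below, the instances satisfy Assumptions 1 and 2 with $L\le C$ and $K\le C(1+\alpha\log^2N)$. The levels are finite and have binary returns. Every level has optimal return $1$, so the bounds hold for both regret and negative return.

**Theorem 5.1 (Every horizon).** Assume (2) and let $T\ge3$. There are a policy class with $d\le CN/\epsilon^3$ and a family of buffers with the following property. Any learner that, on each buffer, returns an $\epsilon$-stationary and $\delta_0$-safe point with probability at least $2/3$ needs at least
$$\frac{cN}{\alpha^2\log^2N}\,\min\Big\{e^{C_\zeta T-C\sqrt T},\ \frac1\epsilon\Big\}$$
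episodes.

*Proof.* See Appendix B. ∎

At logarithmic horizon, both the safety condition and the large dimension can be removed. The output criterion is then that of Monette et al. (2025).

**Theorem 5.2 (Stationarity alone).** Assume (2). There are a policy class and a family of buffers with $T,d\le C\log(N/\epsilon)$ and the following property. Any learner that, on each buffer, returns an $\epsilon$-stationary point anywhere in $\mathbb R^d$ with probability at least $2/3$ needs at least
$$\frac{cN}{\alpha^2\epsilon\,\log^2N\,\log(N/\epsilon)}$$
episodes.

*Proof.* See Appendix C. ∎

### 5.3 Matching Upper Bounds

**Proposition 2.** Let Assumptions 1 and 2 hold, with $N\ge2$, $\alpha\le1$ and $G\eta\le1$, and let $0<\delta'\le1/2$. Use on-policy caches of size $O(\alpha^{-2}\log(Nn/\delta'))$, or uniform caches $U$ times larger. Then at each iteration $t$, with probability at least $1-\delta'$, all levels satisfy $|\hat s_i-s_i(x^t)|\le\alpha$.

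**Theorem 5.3 (Cached scores).** Let Assumptions 1 and 2 hold, with $N\ge2$, $\alpha,\epsilon,\delta\in(0,1]$ and $0\le\xi\le\delta\epsilon/(4NG)$. Put $N_0=\ell G^2/(\delta^3\epsilon^4)$. In any dimension, Algorithm 1 with suitable parameters returns an $\epsilon$-stationary and $\delta$-safe point with probability at least $2/3$. Its episode budget is
$$\tilde O\Big(\frac{NG/\epsilon+N_0}{\alpha^2}\Big)\ \text{ with on-policy caches,}\qquad \tilde O\Big(\frac{U(N+N_0)}{\alpha^2}\Big)\ \text{ with uniform caches.}$$

*Proof.* Both statements are proved in Appendix D. ∎

**Corollary 5.4.** Let $L$ and $K$ be sufficiently large constants, let $\xi=0$, and let $\sqrt\epsilon\le\alpha\le c/\log^2N$.

1. Suppose $T=\lceil C\log(N/\epsilon)\rceil$ and $N\ge\alpha^{-1}\epsilon^{-3}$. The minimax cost of an $\epsilon$-stationary point is $\tilde\Theta(N/(\alpha^2\epsilon))$ episodes.
2. Let $\epsilon\to0$ with $\epsilon^{-5}\le N\le\epsilon^{-O(1)}$, $\alpha=\epsilon^{o(1)}$ and $T\sim\nu\log(1/\epsilon)$ for a fixed $\nu>0$. The minimax cost of an $\epsilon$-stationary, $\delta_0$-safe point is
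$$N\,\epsilon^{-\min\{\nu C_\zeta,\,1\}+o(1)} .$$

*Proof.* In part 1, $N_0=\tilde O(\alpha^{-1}\epsilon^{-4})=\tilde O(N/\epsilon)$, so Theorems 5.2 and 5.3 match. In part 2, $N_0\le N$ eventually, $G=\epsilon^{-o(1)}$ and $U=\epsilon^{-\nu C_\zeta+o(1)}$, so Theorems 5.1 and 5.3 match. ∎

## 6 Future Work

We have not optimised $N_0$, and the bounds do not match for small buffers. We do not know whether safety can be dropped from Theorem 5.1. Our policy classes are built for the proofs, so they limit what follows from Assumptions 1 and 2. Particular architectures may need fewer passes.

## 7 Conclusion

The convergence guarantee for entropy-regularised UED does not require scoring the buffer at every update. At low temperature and logarithmic horizon, it does require the equivalent of about $1/\epsilon$ passes in the worst case. For shorter episodes and safe outputs, the capacity of the action channel determines the exponent.

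## Appendix A: Proof of Proposition 1

Write $X=\nabla F+y\kappa\nabla\Gamma$.

**(1) Before the first stage.** If $\theta\le0$, then $\nabla\Gamma=0$ and $P=\rho_1(z_0)\rho_{22}(z_1)$. If $\|z\|\le1$, then $X_\theta=g'-D'\le-1$. Otherwise $\langle\nabla_zP,z\rangle\le0$ gives $\langle X_z,z\rangle\ge\kappa^2\|z\|^2$, so $\|X\|\ge\kappa^2$.

For $\theta\ge0$ we have $g'=1$, $D'=2$ and $D\ge1$.

**(2) After the last stage.** If $\theta\ge2k$, then $P=\psi_{2k}W_{2k}$ and $\nabla\Gamma=0$. The hypothesis gives $W_{2k}=0$, so $X_\theta=1$.

**(3) Facing a wall.** Now use (1). Suppose that
$$\theta-j\in(1/3,2/3),\qquad \|a-v\|<2,\qquad \|b\|<23,\qquad \|b-v'\|>1.$$
Near $x$ we then have $\Gamma=\|b-v'\|^2/2000$.

We also have $\langle\nabla_bP,b-v'\rangle\le0$. Indeed, $\nabla\rho_1(b-v')$ is a nonpositive multiple of $b-v'$. The vector $\nabla\rho_{22}(b)$ is a nonpositive multiple of $b$, and is nonzero only when $\|b\|>22>\|v'\|$. Hence
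$$\Big\langle X_b,\frac{b-v'}{\|b-v'\|}\Big\rangle\ge\frac\kappa{2000}-25\kappa^2,$$
which is positive for small $\kappa$.

**(4) Elsewhere.** If one of those four conditions fails, then (1) gives $\partial_\theta P=0$. Therefore
$$X_\theta=1-2P+O(\kappa),\qquad X_z=-D\nabla_zP+O(\kappa).$$
If $P\notin[1/4,3/4]$, then $|X_\theta|\ge1/2-O(\kappa)$.

If $P\in[1/4,3/4]$, then either $\lambda\in\{0,1\}$ or $\|b-v'\|\le1$. In the first case $P$ is a product of two radial cutoffs in different variables. In the second, the bracket in (1) equals $1$. In both cases one factor is a radial cutoff with value in $[1/4,\sqrt3/2]$, and the other is at least $1/4$. Thus
$$\|\nabla_zP\|\ge\tfrac14\min\{|S'(r)|:S(r)\in[1/4,\sqrt3/2]\}>0.$$
Choosing $\kappa$ small, and then $c_0$, completes the proof. ∎

## Appendix B: Proof of Theorem 5.1

Put $\epsilon_1=2\epsilon/c_0$, $h=\alpha\log N+\epsilon_1$ and $r_*=c_1/\epsilon_1$. The small constant $c_1$ is chosen in part (3). The constant $c$ in (2) is chosen last, so we may assume $r_*\ge200$. Note that $h^2+\epsilon=O(\alpha^2\log^2N)$.

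Take a channel code of length $T-2$, and let $k$ be the smaller of its size and $\lfloor r_*/4\rfloor$. Keep $k$ of its words, and decode to the first word whenever the decoder would return a discarded one. Word $t$ is decoded correctly with a known probability $p_t\ge1/2$.

Draw the pads $u_t\in V$ and the owners $i_t\in\{1,\dots,N\}$ independently and uniformly.

**(1) The scores.** Define $\Xi(r)=\max_{y\in\mathcal Y}\{ry_1+\alpha\mathcal H(y)\}$. Its derivative is the optimal $y_1$, which is $(1/\alpha)$-Lipschitz in $r$ by strong concavity of entropy.

We have $\Xi'(r)\ge1/2$ for $r\ge\alpha\log N$. To see this, note that the other $N-1$ weights are equal. Either they equal $\xi\le1/(2N)$, or the optimality conditions make $y_1$ at least $N$ times each of them.

Choose smooth $[0,1]$-valued functions $\beta_t,e_t$ of $\theta$, as translates of fixed cutoffs. We require that $\beta_t=1$ on $[2t-7/4,\,2t-1/4]$, that $e_t=1$ on the support of $\beta_t$, and that $e_t$ be supported inside $(2t-2,2t)$. Put $\beta=\sum_t\beta_t$.

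Let $B=\Psi(g(x_1)+g(\|z\|))$. Here $\Psi$ is smooth and nondecreasing with bounded first two derivatives, equals the identity up to $r_*$, and is constant beyond $r_*+1$. Put
$$f_0=\epsilon_1B-\Xi(h\beta)+\Xi(0).$$
Part (3) constructs levels whose scores, up to a common additive constant, are
$$s_i=f_0-\epsilon_1DP+\sum_{t:\,i_t=i}\big(h\beta_t+\epsilon_1\kappa\Gamma_{t,u_t}\big).\tag{3}$$

At any $x$, at most one level differs from the others. Also $\beta=1$ wherever $\Gamma\ne0$. Hence, up to a constant,
$$\Phi=\epsilon_1(B-DP)+\Xi(h+\epsilon_1\kappa\Gamma)-\Xi(h),$$
and
$$\nabla\Phi=\epsilon_1\big[\nabla(B-DP)+y\kappa\nabla\Gamma\big]\quad\text{for some }y\in[1/2,1].\tag{4}$$

**(2) A solution identifies the last key.** On the supports of $DP$ and $\Gamma$, we have $g(x_1)+g(\|z\|)\le2k+78<r_*$. So if $g(x_1)+g(\|z\|)\ge r_*$, then $\Phi(x)\ge\Phi(0)+c_1$. Such a point is not $\delta_0$-safe for $\delta_0=c_1/2$.

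At any other point outside the tube, $\|\nabla\Phi\|\ge\epsilon_1g'(25)>\epsilon$. At any other point inside the tube, $B-DP=F$ locally, and Proposition 1 applies to (4).

Thus every $\epsilon$-stationary, $\delta_0$-safe point has $\|z_k-v_k\|<2$. At most one word of $V$ lies that close to $z_k$.

**(3) The levels and the policy.** Name two actions $+$ and $-$. Observations contain the step number, the past actions, and everything described below as displayed.

At the first step, action $+$ ends the episode with reward $1$, and $\pi_x$ acts uniformly. This step only serves to make all optimal returns equal to $1$. If the episode continues, the level draws one of four modes uniformly and displays it.

Each mode ends with a *probe*. The policy computes a number $\varphi\in[-1,1]$ from $x$ and the observation. It plays $\pm$ with probability
$$1/|\mathcal A|\pm(1/|\mathcal A|-\zeta)\varphi,$$
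and each other action with probability $1/|\mathcal A|$. The level has an undisplayed gain $\omega\in[0,1]$. It pays reward $1$ with probability $1/2\mp\omega/4$ after action $\pm$, and with probability $1/2$ after any other action. All other rewards are zero. Therefore
$$s_i=\text{const}+\mu\sum_{\text{modes}}\mathbb E[\omega\varphi\mid\text{mode}],\qquad \mu=\tfrac18\big(1-1/|\mathcal A|\big)\big(1/|\mathcal A|-\zeta\big).$$

Two of the modes first have an *announcement* of $T-2$ steps. At step $l$, the policy gives weight $e_t(x)$ to the channel's output distribution for letter $l$ of codeword $t$, and the remaining weight to the uniform distribution. The level decodes the actions and displays the result $\hat t$. Whenever $\beta_t(x)\ne0$, we have $\Pr(\hat t=t)=p_t$.

The four modes are as follows.

- **Base.** Set $\omega=1$ and $\varphi=f_0/\mu$.
- **Wall.** A *label* $w$ consists of an index $j\in\{0,\dots,2k\}$ and candidate values for the one or two keys in $W_j$. Let $f_w$ be $D\psi_jW_j$ with these candidates substituted. Exactly $2k+1$ labels are true, and their functions sum to $DP$. The level displays a sign $o_w$ for every label. True labels get $+1$, and all others get fresh independent fair signs. Set $\omega=1$ and $\varphi=-(\epsilon_1/\mu)\sum_wo_wf_w$.
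- **Bump.** After an announcement, set $\varphi=\beta_{\hat t}/(2p_{\hat t})$ and $\omega=(2h/\mu)\mathbf 1\{i=i_{\hat t}\}$.
- **Guide.** After an announcement, if $i=i_{\hat t}$, the level displays the pad $u=u_{\hat t}$ with probability $2\epsilon_1\kappa/\mu$. If a pad is displayed, set $\omega=1$ and $\varphi=\Gamma_{\hat t,u}/(2p_{\hat t})$. Otherwise set $\omega=\varphi=0$.

The four expectations give exactly (3). The policy class does not depend on the pads or the owners.

We have $|f_0|\le2c_1+h$ and $\sum_w|f_w|\le4k+168\le2r_*$. For small $c_1$ and $c$, all probes and gains are therefore in range, and the display probability is at most $1/2$.

Near any point, at most two of the $f_w$ and at most one of the $e_t$ are nonzero. The function $\Xi(h\beta)$ has gradient $O(h)$, and that gradient is $O(h+h^2/\alpha)$-Lipschitz. All other ingredients, including $\epsilon_1f_w$, have bounded first two derivatives. This gives the stated $L$ and $K$.

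**(4) Seeing every pad is expensive.** Suppose the learner uses $Q$ episodes. A *visit to $t$* is a bump or guide episode with $\hat t=t$. Let $E_t$ be the event that $u_t$ is displayed within the first $\lfloor2Q/k\rfloor$ visits to $t$. At least $k/2$ stages receive at most $2Q/k$ visits, so
$$\Pr(\text{all pads are displayed})\le\frac2k\sum_t\Pr(E_t).$$

Fix $t$, and condition on all pads and on the other owners. Stop the run after $\lfloor2Q/k\rfloor$ visits to $t$, or when it ends. Let $\mathbb P_i$ be its law when $i_t=i$, and let $\mathbb P_0$ be its law when stage $t$ has no owner. Then $\mathbb P_0(E_t)=0$.

These two experiments differ only on visits to $t$ made on level $i$. Let $n_i$ be the number of such visits. A bump visit contributes $O(h^2)$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$. A guide visit contributes $-\log(1-2\epsilon_1\kappa/\mu)=O(\epsilon)$. The chain rule gives
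$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le C(h^2+\epsilon)\,\mathbb E_0n_i,\qquad \sum_in_i\le2Q/k.$$
By the inequalities of Pinsker and Jensen,
$$\Pr(E_t)\le\sqrt{C(h^2+\epsilon)Q/(kN)}.$$
Hence all pads are displayed with probability at most $1/4$ whenever
$$Q\le c'\,\frac{kN}{\alpha^2\log^2N},\tag{5}$$
for a small constant $c'$. We take $c'$ small enough that (5) also implies $Q\le N/\epsilon^2$.

**(5) A missing pad hides the last key.** Choose $m=O(N/\epsilon^3)$ so that $|V|\ge4\cdot2^{(2k+1)N/\epsilon^2}$. Compare the real experiment with one in which all wall signs are fair. The joint law of secrets and transcript in the real experiment has density at most $2^{(2k+1)Q}$ relative to the modified one.

In the modified experiment, a pad affects the transcript only by being displayed. If some pad is not displayed, then $v_k=u_1\oplus\dots\oplus u_k$ is conditionally uniform on $V$. So in the real experiment, the probability of missing a pad and still identifying $v_k$ is at most $2^{(2k+1)Q}/|V|\le1/4$.

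Under (5), the learner therefore succeeds with probability at most $1/2$ on average over buffers. Substituting the value of $k$ proves the theorem. ∎

## Appendix C: Proof of Theorem 5.2

We make two changes to Appendix B. A periodic background removes the plateau at infinity, and the policy now spells out wall labels through its actions.

Take $m=\lceil C\log(N/\epsilon)\rceil$, so that $|V|\ge8N/\epsilon^2$. Set
$$d=4m+1,\qquad k=\lfloor c_1/(\epsilon_1m)\rfloor,\qquad \Pi=C_2k,$$
where $C_2$ is a large absolute constant, chosen before $c_1$. Condition (2) with small $c$ gives $k\ge m$.

**(1) A periodic background.** Extend the restriction of $g$ to $[-\Pi/2,\Pi/2]$ to a smooth $2\Pi$-periodic function $\tilde g$ by
$$\tilde g(\Pi+r)=2g(\Pi/2)-g(r)\qquad(|r|\le\Pi/2).$$
Let $B(x)=\sum_{l=1}^d\tilde g(x_l)$. Then $0\le\epsilon_1B\le5C_2c_1$, and $\epsilon_1B$ has bounded first two derivatives.

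Tile $\mathbb R^d$ by cubes of side $\Pi$ centred at $\Pi\mathbb Z^d$. For each centre, fix $2m+1$ coordinates whose integer indices have the same parity. Put $\sigma=1$ if that parity is even, and $\sigma=-1$ otherwise.

Within the cube, write $\bar x=(x_1,z_0,z_1)$ for the offsets from the centre in these coordinates, and $x'$ for the other $2m$ offsets. Up to a constant, the part of $B$ that depends on $\bar x$ is $\sigma\sum_lg(\bar x_l)$.

Let $\bar\rho(x')=S(8\|x'\|/\Pi-1)$. In every cube:

- multiply $f_w(\bar x)$ and $\Gamma_{t,u}(\bar x)$, and hence $DP$ and $\Gamma$, by $\sigma\bar\rho(x')$;
- multiply $\beta_t$ by $\rho_{40}(z)\rho_{\Pi/4}(x')$;
- multiply $e_t$ by $\rho_{41}(z)\rho_{\Pi/4+1}(x')$.

All cubes use the same pads and owners. Each function vanishes near the boundary of the cube, so the pieces join smoothly. The support relations of Appendix B persist. Since $h-\epsilon_1\kappa\ge\alpha\log N$, equation (4) holds for the modified functions.

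**(2) Every stationary point identifies $v_k$.** Suppose first that $\|x'\|>\Pi/8$. As $\Pi/8\ge41\sqrt{2m}$, some coordinate of $x'$ has magnitude at least $41$. The corresponding derivative of $B$ is $\pm1$. The other terms in the bracket of (4) contribute $O(k/\Pi)\le1/2$ to that derivative. So the point is not $\epsilon$-stationary.

Suppose instead that $\|x'\|\le\Pi/8$, so $\bar\rho=1$. Outside the tube, only $B$ contributes, and $\|\nabla_zB\|\ge25\kappa^2$. Inside the tube,
$$\nabla_{\bar x}\Phi=\sigma\epsilon_1(\nabla F+y\kappa\nabla\Gamma),$$
with $F$ and $\Gamma$ as in Section 4.1. By Proposition 1, $\epsilon$-stationarity forces $\|z_k-v_k\|<2$.

**(3) The new wall mode.** For each label $w$, let $e_w$ be the product of three factors:

- a cutoff in $\theta$ equal to $1$ on the support of $D\psi_j$ and supported in $(j-1,j+1)$, or in $(-84,1)$ when $j=0$;
- the cutoffs $\rho_2$ around the label's candidate keys;
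- $\rho_{40}(z)\rho_{\Pi/4}(x')$.

Then $e_w=1$ on the support of $f_w$. Among labels with the same parity of $j$, the $e_w$ have disjoint supports.

The level displays a uniformly random parity. The policy announces a label of that parity, using the weights $e_w$ and a channel code for those labels. There are at most $(2k+1)|V|^2$ labels, so length $O(m)$ suffices, as it does for announcing a stage.

The level displays the decoded label $\hat w$, and we set
$$\varphi=-\frac{2\epsilon_1f_{\hat w}}{\mu\,p_{\hat w}},\qquad \omega=\mathbf 1\{\hat w\text{ is true}\}.$$
Here $p_w\ge1/2$ is the probability of decoding $w$ correctly. Then $\mu\,\mathbb E[\omega\varphi]=-\epsilon_1\sum_{w\text{ true}}f_w$, as (3) requires. The range and derivative bounds hold as before for small $c_1$.

**(4) Information.** Part (4) of Appendix B is unchanged, because the wall mode does not involve the owners.

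At any time, let $t_*$ be the largest index such that $u_1,\dots,u_{t_*}$ have all been displayed. Modify the experiment by setting the gain to zero for every label that involves a key of index above $t_*$. Call an episode *lucky* if its decoded label is true and involves such a key. The two experiments agree until the first lucky episode.

In the modified experiment, the transcript depends on the pads only through those displayed. Each $v_t$ with $t>t_*$ is therefore conditionally uniform. So each episode is lucky with probability at most $1/|V|$. The probability that the output identifies $v_k$ while $t_*<k$ is also at most $1/|V|$.

Under (5), the success probability is at most $1/4+(Q+1)/|V|\le1/2$. Substituting the value of $k$ proves the theorem. ∎

## Appendix D: Proofs of Proposition 2 and Theorem 5.3

**(1) Regularity.** The gradient $\nabla\log p_x$ is a sum of martingale differences. Each has conditional second moment
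$$\sum_a\|\nabla\pi_x(a\mid o)\|^2/\pi_x(a\mid o)\le|\mathcal A|L^2/\zeta.$$
Hence $\mathbb E\|\nabla\log p_x\|^2\le G^2$ and $\|\nabla s_i\|\le G$. The identity
$$\nabla^2J_i=\mathbb E\big[R\,(\nabla\log p_x\nabla\log p_x^\top+\nabla^2\log p_x)\big]$$
gives $\|\nabla^2J_i\|\le2G^2+T|\mathcal A|K$. If the policy is not twice differentiable, mollifying in $x$ gives the same smoothness constant.

For $\xi=0$ we have $\Phi=\alpha\log\sum_ie^{s_i/\alpha}$. This function is $G$-Lipschitz and $\ell$-smooth, and its values range over an interval of length at most $1$.

**(2) Estimation at a fixed point.** Take an on-policy cache collected at $x'$, with $\|x-x'\|\le1/G$. Conditioning step by step gives
$$\mathbb E_{x'}(p_x/p_{x'})^2\le\big(1+|\mathcal A|L^2\|x-x'\|^2/\zeta\big)^T\le e.$$
So $Rp_x/p_{x'}$ has mean $J_i(x)$ and variance at most $e$.

For a uniform cache, let $w$ be the product of $|\mathcal A|\pi_x(a\mid o)$ over the episode. The variable $Rw\mathbf 1\{w\le U\}$ has second moment at most $U$, and bias at most $\Pr_x(w>U)$.

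Under $\pi_x$, each increment of $\log w$ lies in an interval of length $\log(1/\zeta)$. Its conditional mean is $\mathrm{KL}(\pi_x(\cdot\mid o)\|\text{uniform})$. By convexity this is largest at a vertex of the $\zeta$-greedy simplex, where it equals $C_\zeta$. The Azuma–Hoeffding inequality, together with $w\le|\mathcal A|^T$, bounds the bias by $\alpha/2$.

In either case, use the median of means. With the stated cache size, it has error at most $\alpha$ except with probability $\delta'/(Nn)$.

**(3) Adaptive reuse.** Fix a level $i$ and iterations $t_0\le t$. For on-policy caches, only $t-t_0\le1/(G\eta)$ is relevant.

Define a shadow run that shares the real run's randomness, but omits level $i$ from every Gumbel maximisation from iteration $t_0$ onwards. Given the history before $t_0$, its iterates are independent of any cache collected for level $i$ at $t_0$. Part (2) therefore applies to that cache at the shadow iterate of time $t$.

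Suppose the real run collects such a cache and still holds it at time $t$. Then level $i$ won no maximisation in iterations $t_0,\dots,t-1$. Updates use only the winners' estimates and fresh episodes, so the real and shadow runs have the same $x^t$. A union bound over $i$ and $t_0$ proves Proposition 2. ∎

**(4) The gradient estimate.** Assume $\xi=0$ until part (6). Condition on the past and on caches with $|\hat s_i-s_i|\le\alpha$ for all $i$. The Poisson generating function gives
$$\mathbb EY=e^{(s_i-\hat s_i)/\alpha},\qquad \mathbb EY^2=e^{2(s_i-\hat s_i)/\alpha+\mathbb ER^2}\le e^3.$$
Put $Z=\sum_ie^{s_i/\alpha}$ and $\hat Z=\sum_ie^{\hat s_i/\alpha}$. Gumbel maximisation selects level $i$ with probability $e^{\hat s_i/\alpha}/\hat Z$. Thus $\mathbb E\hat g=(Z/\hat Z)\nabla\Phi$. Since $\hat Z/Z\le e$,
$$\mathbb E\big\|(\hat Z/Z)\hat g-\nabla\Phi\big\|\le13G/\sqrt M.$$

**(5) Descent.** Let $\mathrm{err}_t$ be the smaller of $G$ and $\|(\hat Z/Z)\hat g-\nabla\Phi(x^t)\|$. The unit vector used in step 4 has inner product at least $\|\nabla\Phi(x^t)\|-2\,\mathrm{err}_t$ with $\nabla\Phi(x^t)$. Therefore
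$$\Phi(x^{t+1})\le\Phi(x^t)-\eta\|\nabla\Phi(x^t)\|+\eta r_t,\qquad r_t=2\,\mathrm{err}_t+\ell\eta/2.$$
Choose
$$\eta=\frac{\delta\epsilon}{1000\ell},\qquad n=\Big\lceil\frac{20}{\eta\epsilon}\Big\rceil,\qquad M=\Big\lceil\Big(\frac{2\cdot10^5G}{\delta\epsilon}\Big)^2\Big\rceil,\qquad \delta'=\frac{\delta\epsilon}{8000G}.$$
Then $\mathbb Er_t\le26G/\sqrt M+2G\delta'+\ell\eta/2\le\delta\epsilon/1000$.

Summing over $t$, the output has expected gradient norm at most $0.051\epsilon$. Its increase in $\Phi$ is at most the nonnegative variable $\eta\sum_tr_t$, whose mean is at most $0.021\delta$.

Step 3 uses $nM(1+\alpha^{-2})$ episodes in expectation. Abort if it would exceed twenty times this number. By Markov's inequality, the total failure probability is at most $0.051+0.021+0.05<1/3$.

Finally, $nM=O(N_0)$. The algorithm collects $O(NG/\epsilon+nM)$ on-policy caches, or at most $N+nM$ uniform caches. This gives both budgets.

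**(6) A positive floor.** Let $y^\xi$ and $y^0$ be the maximisers with and without the floor. They satisfy $y_i^\xi=\max\{\xi,\gamma y_i^0\}$ for some $\gamma\le1$, so $\|y^\xi-y^0\|_1\le2N\xi$.

The floor thus changes $\nabla\Phi$ by at most $2N\xi G\le\epsilon/2$. Integrating along the segment between two score vectors shows that it changes $\Phi(x)-\Phi(0)$ by at most $2N\xi\le\delta/2$. Running the algorithm with $\epsilon/2$ and $\delta/2$ completes the proof. ∎
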